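\documentclass[11pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\tf}{\tilde f}
\newcommand{\nbar}{\overline{n}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\gup}{\overline{\gamma}}
\newcommand{\gdn}{\underline{\gamma}}
\newcommand{\ared}{\mathrm{ared}}
\newcommand{\pred}{\mathrm{pred}}
\DeclareMathOperator{\Var}{Var}

\title{A short proof of the sample complexity of stratified adaptive
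sampling in trust-region optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SASTRO-DF is a derivative-free trust-region method that estimates its
objective by stratified adaptive sampling. Amici, Shashaani and Jain bounded
its almost sure sample complexity for five classes of noise. We give a short,
self-contained proof of all five bounds, with the same parameters and
exponents. It rests on two observations. First, quantile functions are
monotone, so their oscillations over the strata telescope. This treats the
four classes of unbounded noise at once. Second, the adaptive rule eventually
stops within a fixed number of trials, so no sequential estimation theory is
needed. As in the original proof, the growth conditions on the oracle are
applied to its gradient in the noise variable. An example shows that the
theorem is false if they constrain only its values.
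\end{abstract}

\noindent{\it Keywords:} Derivative-free optimization, Trust-region methods,
Stratified sampling, Adaptive sampling, Sample complexity.

\section{Introduction}

When an objective function is known only through Monte Carlo simulation, the
cost of optimizing it is the number of simulation runs. The ASTRO-DF algorithm
of \citet{SHP18} controls this cost by sampling at each point until the
estimated standard error is small relative to the trust-region radius. Its
almost sure complexity was analyzed by \citet{HSP25}. \citet{SCD26} carried
this pathwise analysis over to random subspaces with common random numbers.

\citet{ASJ26a} combined the method with stratified sampling, under the name
SASTRO-DF. Their main result, Theorem~22, gives one complexity bound for
bounded noise and four for unbounded noise. A revision \citep{ASJ26b} makes the
standing assumptions explicit and tests sample sizes along a geometric
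schedule. It states the unbounded cases for exponential or Gaussian margins
and for classes satisfying Lipschitz transport conditions. It also adds bounds
for logarithmic deflators and for common random numbers.

This note gives a simpler proof of Theorem~22. Section~\ref{sec:prelim}
recalls the algorithm. Section~\ref{sec:main} contains the hypotheses, the
whole proof, and a comparison with earlier arguments.
Section~\ref{sec:example}, on which the proof does not depend, shows why the
growth conditions have to involve derivatives.

\subsection{Problem Statement}

The problem is to minimize $f(\theta)=\EE[F(\theta,X)]$ over
$\theta\in\RR^d$ using only values of $F$. Here $X$ is a random vector in
$\RR^q$ whose law may depend on $\theta$. At iteration $k\ge0$ the algorithm
holds an iterate $\theta_k$ and estimates $f$ at $2d+2$ points
$\theta_k^{(i)}$, with sample sizes $N_k^{(i)}$. The quantities to be bounded
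are
\[
T_\epsilon=\inf\{k:\|\nabla f(\theta_k)\|\le\epsilon\},\qquad
W_\epsilon=\sum_{k=0}^{T_\epsilon}\sum_{i=0}^{2d+1}N_k^{(i)} .
\]
In an almost sure bound $W_\epsilon=\OO(\epsilon^{-a})$, we let
$\epsilon\to0$, and the constant may depend on the sample path.

\subsection{Contributions}

The original proof derives five variance rates, turns each into an error
bound, proves convergence of the algorithm, and then counts samples. We
shorten it in three ways.
\begin{enumerate}
\item One telescoping sum replaces the Taylor expansions and the quantile
asymptotics. It uses nothing about the margins except a tail bound. Three of
the five cases become special cases of a fourth (Lemma~\ref{lem:var}).
\item Stratification drives the expected sample variance to zero, whereas the
sampling rule keeps a positive variance floor. By Markov's inequality, the rule
therefore ends up choosing among a fixed number of sizes known in advance. This
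one fact bounds both the error and the cost (Lemma~\ref{lem:rule}).
\item The count of iterations is done directly, without a convergence theorem
and without assuming bounded model Hessians (Lemma~\ref{lem:path}).
\end{enumerate}
The only tools are calculus, Markov's inequality and the first
Borel--Cantelli lemma.

\section{Preliminaries}\label{sec:prelim}

The noise is generated as $X=\mu^{-1}(U)$, where $U$ is uniform on $(0,1)^q$
and $\mu=\mu_\theta$ is the Rosenblatt transformation. If the components of $X$
are independent, then $X_j=\mu_j^{-1}(U_j)$, where $\mu_j^{-1}$ is the
nondecreasing quantile function of $X_j$.

\begin{definition}[Stratified estimator]
Fix an integer $\nbar\ge2$. The admissible sample sizes are
$\mathcal N_q=\{\nbar m^q:m=1,2,\dots\}$. A \emph{batch} of size $n=\nbar m^q$
consists of independent points, $\nbar$ of them uniform in each of the $m^q$
cubes of side $1/m$ (the strata). Evaluate $F(\theta,\mu^{-1}(\cdot))$ on the
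batch. Let $\tf(\theta,n)$ be the mean of the $n$ values, and let
$\hat v(\theta,n)$ be the average over the strata of their unbiased sample
variances. If $v(\theta,n)$ is the average of the true variances within the
strata, then
\begin{equation}\label{eq:moments}
\EE\,\tf(\theta,n)=f(\theta),\qquad
\Var\tf(\theta,n)=v(\theta,n)/n,\qquad
\EE\,\hat v(\theta,n)=v(\theta,n).
\end{equation}
\end{definition}

\begin{definition}[The algorithm]
Fix $0<\gdn<1<\gup$, $\eta\in(0,1)$, $0<\Delta_0\le\Delta_{\max}$, positive
constants $\tilde\eta,\smin,\kappa_{as},\gamma$, and a deflator sequence
$\lambda_k\ge0$. At iteration $k$, the estimate at a point $\theta_k^{(i)}$ is
$\tf_k^{(i)}=\tf(\theta_k^{(i)},N_k^{(i)})$, where
\begin{equation}\label{eq:rule}
N_k^{(i)}=\min\Bigl\{n\in\mathcal N_q:\ n\ge\lambda_k,\ \
\lambda_k\max\bigl(\smin^2,\hat v(\theta_k^{(i)},n)\bigr)
\le\kappa_{as}^2\Delta_k^{2\gamma}\,n\Bigr\}.
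\end{equation}
The first $2d+1$ points are $\theta_k^{(0)}=\theta_k$ and
$\theta_k\pm\Delta_ke_j$ for $j=1,\dots,d$. Write $\tf_{k,j}^{\pm}$ for the
estimates at the latter. The diagonal quadratic interpolation model is
$M_k(\theta_k+s)=\tf_k^{(0)}+g_k^\top s+\frac12s^\top B_ks$, with
\begin{equation}\label{eq:model}
(g_k)_j=\frac{\tf_{k,j}^+-\tf_{k,j}^-}{2\Delta_k},\qquad
(B_k)_{jj}=\frac{\tf_{k,j}^+-2\tf_k^{(0)}+\tf_{k,j}^-}{\Delta_k^2}.
\end{equation}
The last point is the candidate $\theta_k^s=\theta_k^{(2d+1)}$, a minimizer of
$M_k$ on the trust region $\|\theta-\theta_k\|\le\Delta_k$. Put
\[
\ared_k=\tf_k^{(0)}-\tf_k^{(2d+1)},\qquad
\pred_k=M_k(\theta_k)-M_k(\theta_k^s).
\]
The iteration is \emph{successful} if $\ared_k\ge\eta\,\pred_k$ and
$\Delta_k\le\tilde\eta\|g_k\|$. In that case $\theta_{k+1}=\theta_k^s$ and
$\Delta_{k+1}=\min(\gup\Delta_k,\Delta_{\max})$. Otherwise
$\theta_{k+1}=\theta_k$ and $\Delta_{k+1}=\gdn\Delta_k$.
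\end{definition}

\section{Analysis of SASTRO-DF}\label{sec:main}

\begin{assumption}\label{ass:f}
The function $f$ is bounded below and has a Lipschitz gradient on a convex set
$\Theta$ that contains all trust regions, for instance $\Theta=\RR^d$.
\end{assumption}

\begin{assumption}\label{ass:fresh}
The batches belonging to different triples $(k,i,n)$ are independent.
\end{assumption}

\begin{definition}\label{def:classes}
In the following conditions, the positive constants do not depend on
$\theta\in\Theta$.
\begin{itemize}
\item[(L)] The map $u\mapsto F(\theta,\mu^{-1}(u))$ is $C$-Lipschitz.
\item[(SE)] The $X_j$ are independent, and $\PP(|X_j|\ge t)\le Ce^{-\kappa t}$
for $t\ge0$.
\item[(SG)] The $X_j$ are independent, and $\PP(|X_j|\ge t)\le Ce^{-(t/\xi)^2}$
for $t\ge0$.
\item[(PO)] $F(\theta,\cdot)$ is $C^1$, and
$\|\nabla_xF(\theta,x)\|\le C(1+\|x\|_1)^a$.
\item[(EX)] $F(\theta,\cdot)$ is $C^1$, and
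$\|\nabla_xF(\theta,x)\|\le Ce^{b\|x\|_1}$.
\end{itemize}
The last two are needed only on a product of intervals containing the range of
$\mu^{-1}$.
\end{definition}

\begin{assumption}\label{ass:cases}
One of the five cases below holds. For some $\delta,\varrho>0$, the algorithm
uses the stated $\gamma$ and the deflator $\lambda_k=k^\alpha$, where
$\alpha=(1+\delta)/\beta_0$.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{llll}
\hline
Case & Conditions & $\beta_0$ & $\gamma$\\ \hline
(a) & (L) & $1+2/q$ & $2/\beta_0$\\
(b) & (SE), (PO) & $1+1/q$ & $(2+\varrho/2)/\beta_0$\\
(c) & (SE), (EX), $\kappa>2b$ & $1+(1-2b/\kappa)/q$ & $2/\beta_0$\\
(d) & (SG), (PO) & $1+1/q$ & $(2+\varrho/2)/\beta_0$\\
(e) & (SG), (EX) & $1+1/q$ & $(2+\varrho/2)/\beta_0$\\ \hline
\end{tabular}
\end{center}
\end{assumption}

\begin{remark}\label{rem:reading}
These are the cases and parameters of \citet[Theorems~18 and~22]{ASJ26a}. Their
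first case has $\nabla\mu^{-1}$ bounded and $F(\theta,\cdot)\in C^1$, which
gives (L). Our $\kappa$ and $b$ are their $\kappa_{\min}$ and $b_{\max}$, with
an exponent $b_j$ counted in absolute value if $X_j$ is unbounded below. We
have made explicit three things that their proof uses.
\begin{enumerate}
\item[(i)] \emph{The constants are uniform in $\theta$.} The revision says so in
its Remark~4.
\item[(ii)] \emph{The draws are fresh.} Their Algorithm~2 generates new uniforms
at each call. The April text also mentions recycling them, but its proof takes
the estimates to be unbiased given the past. The revision excludes recycling in
its Remark~11, and so do we.
\item[(iii)] \emph{The growth conditions apply to $\nabla_xF$.} The April text
writes them for $F$ and differentiates them in the proof. The revision takes
$F$ itself to be polynomial or exponential. With bounds on values alone, the
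theorem is false (Proposition~\ref{prop:false}).
\end{enumerate}
\end{remark}

\subsection{Variance of the Estimator}

\begin{lemma}\label{lem:var}
Under Assumption~\ref{ass:cases}, there are $A<\infty$ and $\beta>1$ such that
$\alpha\beta>1$, $\gamma\beta\ge2$, and
\[
v(\theta,n)\le A\,n^{1-\beta}\qquad
\text{for all }\theta\in\Theta,\ n\in\mathcal N_q .
\]
\end{lemma}

\begin{proof}
Let $n=\nbar m^q$. Choose a stratum uniformly at random, and then two
independent uniform points $U,U'$ in it. Each of them is uniform on $(0,1)^q$,
and the pairs $(U_j,U_j')$, $j=1,\dots,q$, are independent. With
$X=\mu^{-1}(U)$ and $X'=\mu^{-1}(U')$,
\[
2v(\theta,n)=\|F(\theta,X)-F(\theta,X')\|_{L^2}^2 .
\]
The constants implied below do not depend on $\theta$ or $m$.

\smallskip\noindent\textbf{Case (a).} Since $\|U-U'\|\le\sqrt q/m$, we have
$v=\OO(m^{-2})$. Take $\beta=\beta_0$.

\smallskip\noindent\textbf{Case (c).} Put $p=\kappa/b>2$ and
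$h(x)=\int_0^xe^{b|t|}\,dt$. Moving from $X$ to $X'$ one coordinate at a time
and integrating (EX) gives
\[
|F(\theta,X)-F(\theta,X')|\le C\sum_{j=1}^q|h(X_j)-h(X_j')|
\prod_{i<j}e^{b|X_i'|}\prod_{i>j}e^{b|X_i|}.
\]
The factors of each summand are independent, and $\EE e^{2b|X_i|}=\OO(1)$
because $2b<\kappa$. It is thus enough to bound
$\|\psi(U_j)-\psi(U_j')\|_{L^2}$, where $\psi=h\circ\mu_j^{-1}$. This function
is nondecreasing. By (SE) and $|h(x)|\le e^{b|x|}/b$, it satisfies
$\PP(|\psi(U_j)|>t)=\OO(t^{-p})$.

Let $\psi_R$ be $\psi$ clipped to $[-R,R]$. As $\psi_R$ is monotone, its
oscillations $o_1,\dots,o_m$ on the $m$ intervals of length $1/m$ add up to at
most $2R$. Hence
\[
\|\psi_R(U_j)-\psi_R(U_j')\|_{L^2}^2\le\frac1m\sum_{l=1}^mo_l^2
\le\frac{4R^2}{m}.
\]
The part that was clipped off satisfies
\[
\|(\psi-\psi_R)(U_j)\|_{L^2}^2
=\int_R^\infty2(t-R)\,\PP(|\psi(U_j)|>t)\,dt=\OO(R^{2-p}),
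\]
and likewise at $U_j'$. For $R=m^{1/p}$ both bounds are $\OO(m^{2/p-1})$. So
$v=\OO(m^{2/p-1})$, and we take $\beta=\beta_0$.

\smallskip\noindent\textbf{Cases (b), (d), (e).} Condition (PO) implies (EX) for
every $b>0$, and (SG) implies (SE) for every $\kappa>0$. The bound of case (c)
therefore applies with $b/\kappa$ as small as we like, which gives every
$\beta<\beta_0$. Since $\alpha\beta_0>1$ and $\gamma\beta_0>2$, any $\beta$
close enough to $\beta_0$ will do.
\end{proof}

\subsection{Stochastic Error and Sample Size}

Let $E_k=\max_i|\tf_k^{(i)}-f(\theta_k^{(i)})|$ be the largest error of
iteration $k$, and put
\[
t_k=\lambda_k\max\bigl(1,\ \smin^2\kappa_{as}^{-2}\Delta_k^{-2\gamma}\bigr).
\]
Rule \eqref{eq:rule} rejects every size $n<t_k$. It rejects a size $n\ge t_k$
only if $\hat v>\smin^2$. Because $\Delta_k\le\Delta_{\max}$, the threshold
$t_k$ lies between two positive constant multiples of
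$\lambda_k\Delta_k^{-2\gamma}$.

\begin{lemma}\label{lem:rule}
Under Assumptions~\ref{ass:f}, \ref{ass:fresh} and~\ref{ass:cases}, almost
surely all sample sizes are finite and, as $k\to\infty$,
\begin{equation}\label{eq:good}
\max_iN_k^{(i)}=\OO(\lambda_k\Delta_k^{-2\gamma}),\qquad E_k=o(\Delta_k^2).
\end{equation}
\end{lemma}

\begin{proof}
Fix $i$, and condition on the history just before $\theta_k^{(i)}$ is
evaluated. This fixes $\theta_k^{(i)}$, $\Delta_k$ and $t_k$. By
\eqref{eq:moments}, Lemma~\ref{lem:var} and Markov's inequality, a size
$n\ge t_k$ is rejected with probability at most $A\smin^{-2}n^{1-\beta}$. This
tends to $0$ as $n\to\infty$, so $N_k^{(i)}$ is almost surely finite.

Fix an integer $r$ with $r\alpha(\beta-1)>1$. For $k\ge1$, let
$n_{k,1}<\dots<n_{k,r}$ be the first $r$ admissible sizes that are at least
$t_k$. Regard all $r$ batches as drawn, whether or not the algorithm looks at
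them. They are independent and $t_k\ge k^\alpha$, so all of them are rejected
with probability at most $(A\smin^{-2})^rk^{-r\alpha(\beta-1)}$. This bound is
deterministic and summable. By the Borel--Cantelli lemma, almost surely
\begin{equation}\label{eq:few}
N_k^{(i)}\in\{n_{k,1},\dots,n_{k,r}\}\qquad\text{for all large }k .
\end{equation}
Consecutive admissible sizes have ratio at most $2^q$. So
$n_{k,r}\le2^{qr}t_k$ for large $k$, which proves the first claim.

The sizes $n_{k,l}$ are also fixed by the conditioning. By \eqref{eq:moments},
each $\tf(\theta_k^{(i)},n_{k,l})$ therefore has conditional mean squared error
at most
\[
At_k^{-\beta}=\OO\bigl(k^{-\alpha\beta}\Delta_k^{2\gamma\beta}\bigr)
=\OO\bigl(k^{-\alpha\beta}\Delta_k^4\bigr),
\]
with deterministic constants. Since $\alpha\beta>1$,
\[
\EE\sum_{k\ge1}\sum_{l=1}^r
\frac{\bigl(\tf(\theta_k^{(i)},n_{k,l})-f(\theta_k^{(i)})\bigr)^2}{\Delta_k^4}
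<\infty .
\]
The terms of this series thus tend to $0$ almost surely, and \eqref{eq:few}
gives the second claim.
\end{proof}

\subsection{Complexity}

What remains is deterministic.

\begin{lemma}\label{lem:path}
Let Assumption~\ref{ass:f} hold, and consider a run with $E_k=o(\Delta_k^2)$.
There is $c>0$ such that $\Delta_k\ge c\epsilon$ whenever $0<\epsilon\le1$ and
$k\le T_\epsilon$. Moreover, $T_\epsilon=\OO(\epsilon^{-2})$.
\end{lemma}

\begin{proof}
The sequence $E_k/\Delta_k^2$ is bounded and $\nabla f$ is Lipschitz. So at each
of the $2d+2$ points $\theta_k+s$, the estimate equals
$f(\theta_k)+\nabla f(\theta_k)^\top s+\OO(\Delta_k^2)$. Substitute this in
\eqref{eq:model}, and then in $\ared_k$ and $\pred_k$. We obtain $K>0$ such
that, for all $k\ge0$,
\begin{equation}\label{eq:taylor}
\|g_k-\nabla f(\theta_k)\|\le K\Delta_k,\qquad \|B_k\|\le K,\qquad
|\ared_k-\pred_k|\le K\Delta_k^2 .
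\end{equation}
Comparing the candidate with a step of length $\tau\Delta_k$ along $-g_k$ gives
\begin{equation}\label{eq:cauchy}
\pred_k\ge\tau\Delta_k\|g_k\|-\tfrac12K\tau^2\Delta_k^2,\qquad 0\le\tau\le1 .
\end{equation}

\emph{The radius stays large.} Let $D=1/\tilde\eta+K+K/(1-\eta)$. If
$\|g_k\|>D\Delta_k$, then \eqref{eq:cauchy} with $\tau=1$ gives
$(1-\eta)\pred_k>K\Delta_k^2$, and the iteration is successful by
\eqref{eq:taylor}. The radius can therefore shrink only when
$\|\nabla f(\theta_k)\|\le(D+K)\Delta_k$. By induction,
$\Delta_k\ge\min\{\Delta_0,\gdn\epsilon/(D+K)\}$ for all $k\le T_\epsilon$.

\emph{The squared radii are summable.} Let $\tau=\min\{1,1/(K\tilde\eta)\}$. On
a successful iteration $\|g_k\|\ge\Delta_k/\tilde\eta$, so by
\eqref{eq:cauchy}
\[
f(\theta_k)-f(\theta_{k+1})\ge\eta\,\pred_k-2E_k
\ge\Bigl(\frac{\eta\tau}{2\tilde\eta}-o(1)\Bigr)\Delta_k^2 .
\]
The other iterations do not move $\theta_k$, and $f$ is bounded below. Hence
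the sum $S$ of $\Delta_k^2$ over the successful iterations is finite. Summing
$\Delta_{k+1}^2\le\gdn^2\Delta_k^2+\gup^2\Delta_k^2\,
\mathbf 1\{k\text{ successful}\}$ over $k\le J$ yields
\[
(1-\gdn^2)\sum_{k\le J}\Delta_k^2\le\Delta_0^2+\gup^2S
\qquad\text{for every }J.
\]
Consequently $c^2\epsilon^2\,T_\epsilon\le\sum_{k\ge0}\Delta_k^2<\infty$.
\end{proof}

\begin{theorem}[{\citealp[Theorem~22]{ASJ26a}}]\label{thm:main}
Under Assumptions~\ref{ass:f}, \ref{ass:fresh} and~\ref{ass:cases}, almost
surely
\[
W_\epsilon=
\begin{cases}
\OO\Bigl(\epsilon^{-\frac{8q+4+2q\delta}{q+2}}\Bigr)
 &\text{in case (a)},\\[6pt]
\OO\Bigl(\epsilon^{-\frac{8q+2+(2\delta+\varrho)q}{q+1}}\Bigr)
 &\text{in cases (b), (d), (e)},\\[6pt]
\OO\Bigl(\epsilon^{-\frac{(8q+2\delta q+2)\kappa-4b}{(q+1)\kappa-2b}}\Bigr)
 &\text{in case (c)}.
\end{cases}
\]
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:rule} and~\ref{lem:path}, almost surely
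\begin{equation}\label{eq:count}
W_\epsilon=\OO\Bigl(1+\sum_{k\le T_\epsilon}\lambda_k\Delta_k^{-2\gamma}\Bigr)
=\OO\bigl(1+\lambda_{T_\epsilon}\,\epsilon^{-2-2\gamma}\bigr).
\end{equation}
Since $\lambda_{T_\epsilon}=\OO(\epsilon^{-2\alpha})$, this is
$\OO(\epsilon^{-2-2\alpha-2\gamma})$. Inserting the values of $\alpha$ and
$\gamma$ gives the stated exponents.
\end{proof}

\begin{remark}
Sizes below $t_k$ need not be simulated, and by \eqref{eq:few} eventually at
most $r$ others are. So Theorem~\ref{thm:main} remains true if rejected batches
are also charged to $W_\epsilon$.
\end{remark}

The same count gives the exponent that \citet{ASJ26b} obtain in case (a) with a
logarithmic deflator. We do not treat their variant with common random numbers.

\begin{corollary}
In case (a), replace the deflator by $\lambda_k=(\log(k+2))^\alpha$. Then
$W_\epsilon=\OO\bigl(\epsilon^{-(6q+4)/(q+2)}\log^\alpha(1/\epsilon)\bigr)$
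almost surely.
\end{corollary}

\begin{proof}
By (L), the values in each stratum lie in an interval of length
$\omega=C\sqrt q/m$, so $\hat v\le\omega^2$. Hence all sample sizes are finite,
and $N_k^{(i)}=n_{k,1}$ beyond a deterministic index. By the inequality of
\citet{Hoe63}, the mean of $n$ independent variables with ranges of length
$\omega$ deviates from its expectation by more than $z$ with probability at
most $2\exp(-2nz^2/\omega^2)$. Take $n=n_{k,1}$ and $z=\zeta\Delta_k^2$. The
bound is then at most $2\exp(-c'\zeta^2\log^{1+\delta}(k+2))$ for a constant
$c'>0$, which is summable for every $\zeta>0$. So \eqref{eq:good} holds almost
surely, and \eqref{eq:count} applies.
\end{proof}

\subsection{Comparison with Earlier Proofs}

Table~\ref{tab:comparison} sets the argument beside that of \citet{ASJ26a}.
Unlike the revision, it needs neither a specific form or transport condition
for the margins nor a geometric schedule of sample sizes. In their unstratified
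setting, \citet{SCD26} control the error at the adaptive size by optional
stopping under a Bernstein condition, and the size itself by a fourth moment.
Here both follow from \eqref{eq:few}, and in case (c) the fourth moment of $F$
may be infinite.

\begin{table}[ht]
\centering\small
\caption{The steps of the two proofs. Numbers in the middle column refer to
\citet{ASJ26a}.}
\label{tab:comparison}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lp{6.8cm}p{4.2cm}}
\hline
Step & Original proof & This note\\ \hline
Variance & Expansion in each stratum, exponential and Gaussian quantile
asymptotics, five rates (Theorem~15) & A Lipschitz bound and one telescoping
sum\\
Error & Sequential estimation theory \citep{GM79}, then summability case by
case (Theorem~18) & Second moments of $r$ batches of known size\\
Sample size & Almost sure control of the sample variances (proof of
Theorem~22) & The same $r$ batches\\
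Iterations & Lemmas quoted from \citet{SHP18} and \citet{HSP25}, a Hessian
bound, a convergence theorem (Lemma~19 to Lemma~21) & Lemma~\ref{lem:path}\\
\hline
\end{tabular}
\end{table}

Several ingredients are known. The variance rate in case (a) goes back to
\citet{Hab66}. Telescoping is the standard device for integrating bounded
monotone functions \citep{Kie57}, and \citet[Theorem~4.1]{BBV22} apply it to
stratified sampling on an interval. Splitting a singular integrand into a tame
part and a small remainder is familiar from quasi-Monte Carlo \citep{Owe06}.
Lemma~\ref{lem:path} is a compact form of the classical trust-region argument
\citep{CSV09}, in the pathwise version of \citet{HSP25}. The lower bound
$N_k^{(i)}\ge t_k$ is used throughout this literature, and \citet{SCD26} also
note that accurate estimates keep the second differences bounded. What this
note adds is the reduction of all the unbounded cases to one monotone function,
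and the use of \eqref{eq:few} in place of a stopping-time analysis.

\section{An Example on the Growth Conditions}\label{sec:example}

\begin{proposition}\label{prop:false}
Case (b) of Theorem~\ref{thm:main} is false if \textup{(PO)} is replaced by the
requirement that $F$ be smooth and bounded.
\end{proposition}

\begin{proof}
Let $d=q=1$, let $X$ be standard exponential, and put
\[
F(\theta,x)=-\arctan\theta+\sin(\exp e^x).
\]
Take $\theta_0=0$, $\Delta_{\max}=1$, $\nbar=\smin^2=2$, $\gup=6/5$,
$\gdn=1/10$ and $\delta=\varrho=0.01$. Then $\alpha=0.505$ and $2\gamma=2.005$.
For a large integer $R$, let $\epsilon=1/(1+R^2)$, so that $T_\epsilon$ is the
first $k$ with $|\theta_k|\ge R$. The bound of case (b) would read
$W_\epsilon=\OO(R^{10.03})$.

\emph{Stratification gains little.} In the uniform variable the noise is
$\sin\varphi(u)$, where $\varphi(u)=e^{1/(1-u)}$. On a stratum where
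$1-u\le1/(2\log m)$, the derivative $\varphi'$ is increasing and at least
$m^2$. Integration by parts shows that $\sin\varphi$ and $\cos2\varphi$ have
averages $\OO(1/m)$ there, so the variance in the stratum is
$\frac12+\OO(1/m)$. Thus $v(\theta,n)\ge c/\log n$ for some $c>0$ and all
large $n$.

\emph{The radius tends to shrink.} Since $\hat v\le2$, every evaluation of
iteration $k$ uses the size $n=n_{k,1}$. Suppose that $|\theta_k|\ge R/2$,
$k\le R^7$ and $\Delta_k\ge R^{-7}$. Then $k\ge R/2$, so
$n\ge(R/2)^\alpha$. Also $n\Delta_k^2=\OO(R^{3.57})$. Now $\ared_k$ is the true
decrease, which is $\OO(R^{-2}\Delta_k)=o((n\log n)^{-1/2})$, plus the
difference of two errors. Given the past, these errors are independent and have
a common law that depends only on $n$. Each is a mean of $n$ bounded
independent centered terms and has variance at least $c/(n\log n)$, so it is
asymptotically normal by Lindeberg's theorem. For large $R$, therefore,
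$\ared_k<0$ with conditional probability at least $1/3$. The conditional mean
of $\Delta_{k+1}$ is then at most
$(\frac23\gup+\frac13\gdn)\Delta_k=\frac56\Delta_k$.

\emph{Progress is slow.} For $j\le k\le R^7$, put
\[
Z_{j,k}=\Delta_k\,\mathbf 1\{|\theta_j|,\dots,|\theta_k|\ge R/2\},\qquad
S_j=\sum_{k=j}^{R^7}Z_{j,k}.
\]
Let $\EE_k$ denote expectation given the history before iteration $k$. Allowing
for the case $\Delta_k<R^{-7}$, we have
$\EE_kZ_{j,k+1}\le\frac56Z_{j,k}+2R^{-7}$. Summing over $k$ gives
$\EE_jS_j\le18$. Next,
$S_j^9\le9!\sum_{k_1\le\dots\le k_9}Z_{j,k_1}\cdots Z_{j,k_9}$. Sum out the last
index repeatedly, using $\sum_{k\ge l}Z_{j,k}\le S_l$ for $l\ge j$. This gives
$\EE S_j^9\le9!\,18^9$.

If $T_\epsilon\le R^7$, then $S_j\ge R/2-1$ for some $j\le R^7$. By Markov's
inequality this has probability $\OO(R^{-2})$. So almost surely
$T_\epsilon>R^7$ for all large $R$, and then
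$W_\epsilon\ge\sum_{k\le R^7}k^{1/2}\ge\frac23R^{10.5}$.
\end{proof}

The argument does not use how the candidate is chosen within the trust region,
so clipping the model Hessians would not restore the bound.

\section{Conclusions}

The five complexity bounds for SASTRO-DF are instances of the single bound
$W_\epsilon=\OO(\epsilon^{-2-2\alpha-2\gamma})$. It holds whenever the estimator
has variance $\OO(n^{-\beta})$, uniformly in $\theta$, with $\beta>1$,
$\alpha\beta>1$ and $\gamma\beta\ge2$. After Lemma~\ref{lem:var}, the proof
uses stratification only through \eqref{eq:moments} and the bounded ratio of
consecutive sample sizes. It therefore applies to any other sampling scheme with
these properties, once its variance rate is known.

\end{document}
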